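# How Many Mismatch Variables Does the Algebraic Connectivity Constraint Need? Tight Bounds in Three-Dimensional Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed safety-critical controllers turn coupled constraints into local ones by adding mismatch variables. The connectivity constraint $\lambda_2\ge\chi$ is split with one such variable per agent, under the assumption that the algebraic connectivity $\lambda_2$ is already known to every agent. This paper asks how many variables are needed without that assumption. We consider $N$ collision-free agents in a three-dimensional corridor of fixed height, at least the link range, and of width $W$ between a constant and $\sqrt N$. For every threshold $\chi>0$ up to a constant fraction of the largest attainable one, $\Theta(W)$ continuously chosen variables per agent are necessary and sufficient to express $\lambda_2>\chi$ by local constraints. This number reaches $\Theta(\sqrt N)$, whereas connectedness itself needs one variable. With a small relative margin $\epsilon$, $\Omega(\min\{W,\epsilon^{-2}\})$ variables remain necessary. We also show that, under any of three regularity conditions, a distributed estimator with $o(W)$ states per agent and exact equilibria must have a further equilibrium, possibly unstable, at which all agents overestimate $\lambda_2$.

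## I. Introduction

A team of mobile agents can coordinate only while its communication graph stays connected. A standard way to secure this is to keep the second-smallest Laplacian eigenvalue $\lambda_2$ above a threshold $\chi$, using $\lambda_2-\chi$ as a control barrier function (CBF) [5], [6]. Individual links may then break and form freely, but the constraint involves the position of every agent.

Mismatch variables offer a way to distribute coupled constraints [2], [3]. Each agent holds a few extra scalars and enforces a condition involving only its neighbors. The local conditions can be satisfied together exactly when the original constraint holds.

Cheng, Niu, Ramasubramanian, Clark, and Poovendran [1] bring this method to state-dependent graphs by means of a truncation function. They split the connectivity CBF condition with one mismatch variable per agent. The resulting conditions still contain the barrier function and its gradient, which are taken to be locally available [1, Assumption 2] on the grounds that distributed estimators approximate them.

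It is natural to try to remove this assumption with the same tool, by adding variables until no global quantity is left. We ask how many variables this takes. We allow arbitrary local constraints, and require only that feasible values of the variables can be chosen continuously in the positions. This is weaker than the Lipschitz dependence imposed in [1, Assumption 5].

Our setting is a three-dimensional corridor of fixed height, at least the link range, and of width $W\le\sqrt N$. The lower bounds require $W$ to exceed a constant and $\chi\le c(W/N)^2$. No configuration has $\lambda_2$ above $C(W/N)^2$, so this covers the meaningful thresholds up to a constant factor. We prove the following.

- The constraint $\lambda_2>\chi$ has an exact local formulation with $O(W)$ variables per agent, which can be chosen locally Lipschitz in the positions across topology changes (Theorem 1).
- Every formulation with continuously chosen variables needs $\Omega(W)$ of them. If it only has to accept configurations with $\lambda_2\ge(1+\epsilon)\chi$, for small $\epsilon$, it still needs $\Omega(\min\{W,\epsilon^{-2}\})$. The same bound holds for binary variables, without continuity (Theorem 2).
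- A distributed estimator with $o(W)$ states per agent and exact equilibria also has false equilibria, under any of three regularity conditions. One of these holds whenever the estimator and the weights are built from algebraic operations, comparisons, and exponentials (Theorem 3).

Section II discusses earlier work. Sections III and IV set up the model and the question. Section V gives the upper bound and Section VI the lower bounds. Section VII works through a small example, and Section VIII lists open problems.

## II. Related Work

Mismatch variables are used for distributed CBF controllers in [1]–[3]. The recent work [4] also keeps the local programs feasible under bounded inputs. These methods divide a sum of terms among the agents who know them. They do not address a constraint whose terms no agent knows.

Connectivity CBFs based on $\lambda_2$ were developed in [5], and [6] treats their nonsmoothness at multiple eigenvalues. The local semidefinite programs of [7] preserve a linearized constraint from a feasible starting point. Among estimators, the power iteration of [8] uses a constant number of states per agent, but has unstable equilibria at the wrong eigenvectors. The method of [9] provides upper and lower bounds on $\lambda_2$, with each agent storing a row of a matrix power. We are not aware of an earlier lower bound, growing with $N$, on the number of variables needed to express this constraint locally. Nor do we know an earlier exact formulation with $o(N)$ continuously chosen variables per agent.

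Our formulations are real-valued versions of proof-labeling schemes [10], and joining halves of two accepted instances is a standard technique there [11]. Vertex and edge connectivity are studied in that model in [12], and the number of rounds needed to approximate $\lambda_2$ is studied in [13]. An $\epsilon^{-2}$ dependence is known for sketches that preserve all cuts or the whole Laplacian quadratic form [14], [15]. Our bound concerns a single eigenvalue inequality on bounded-degree geometric graphs, and the variables may depend on the whole configuration.

Several further ideas are borrowed. Counting real-valued messages goes back to [16], [17], and the Borsuk–Ulam theorem is used against continuous encodings in [18]. Colin de Verdière [19] obtained a highly multiple first nonzero eigenvalue by imitating a complete graph in dimension three. Here we realize such a graph with collision-free agents over the full range of thresholds, and quantify the loss in $\lambda_2$ when two realizations are joined.

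## III. Preliminaries

### A. Notations

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for an all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $e_j$ for a coordinate vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ are the spectral, Frobenius, and largest-entry norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The symbols $\le$ and $|\cdot|$ act entrywise, while $\succ$ and $\succeq$ refer to definiteness. The indicator of a statement $E$ is $\mathbb I[E]$.

### B. System Model

We take the range of the edge weights as the unit of length. Fix a safe distance $d_0\in(0,1)$, a communication range $d_c\ge1$, and a height $H\ge1$. For $W\in[1,\infty]$, the workspace is $\mathcal X=\mathbb R\times[0,W]\times[0,H]$, read as $\mathbb R^2\times[0,H]$ when $W=\infty$. For $N\ge2$, define

$$\mathcal P=\{p\in\mathcal X^N:\|p_i-p_j\|\ge d_0\ \ \forall i\ne j\},\qquad K=\min\{W,\sqrt N\}.$$

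**Assumption 1.** The weight function $a:[d_0,\infty)\to\mathbb R_{\ge0}$ is locally Lipschitz, strictly decreasing on $[d_0,1]$, and zero on $[1,\infty)$.

After rescaling, both the truncation function and the adjacency weights of [1] satisfy this assumption. The Laplacian $L=L(p)$ is given by

$$(Lf)_i=\sum_{j\neq i}a(\|p_i-p_j\|)(f_i-f_j),$$

and $\lambda_2(p)$ is its second-smallest eigenvalue. The safe distance bounds all degrees. The positive constants $c$, $C$, $K_0$, and those implicit in $O(\cdot)$, depend only on $d_0,d_c,H$, and $a$.

### C. Background on Matrices and Graphs

We use three standard facts.

**F1** [20]. A symmetric matrix $M$ with nonpositive off-diagonal entries is positive definite if and only if $My>0$ for some $y>0$. In that case $M^{-1}\mathbf 1>0$.

**F2** (Haynsworth). If a principal block of a symmetric matrix is positive definite, then the matrix and the Schur complement of that block have equally many negative eigenvalues and equally many zero eigenvalues.

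**F3** [21]. A connected unweighted graph with $N$ vertices, maximum degree $\Delta$, and algebraic connectivity $\lambda$ has diameter at most $2\lceil\sqrt{2\Delta/\lambda}\,\log_2N\rceil$.

### D. Background on Topology

The following is a standard consequence of the Borsuk–Ulam theorem [22].

**Lemma 1.** Let $\mathcal C\subset\mathbb R^m$ be a closed axis-parallel cube of side $t$, and let $g:\mathcal C\to\mathbb R^d$ be continuous, with $d<m$. Then $g(F)=g(F')$ for two points that differ by exactly $t$ in at least $m-d$ coordinates.

*Proof.* Center the cube at the origin. Its $d$-skeleton is symmetric, and it is $(d-1)$-connected because the cube is contractible. Extending over one hemisphere at a time gives an odd continuous map from the sphere $S^d$ into this skeleton. The Borsuk–Ulam theorem then yields a point $F$ of the skeleton with $g(F)=g(-F)$. At least $m-d$ coordinates of $F$ equal $\pm t/2$. ∎

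A set or map is *definable* if it is first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Examples include polynomials, maxima, solution maps of strictly convex quadratic programs, and the truncation function of [1]. This structure is o-minimal [23]. Hence every definable family of nonempty sets has a definable selection, and every definable map on a cube is continuous on some subcube [24, Chs. 3 and 6].

## IV. Problem Formulation

Each agent $i$ holds a vector $z_i\in\mathbb R^w$. Its *view* is the list of triples $(j,p_j,z_j)$ with $\|p_j-p_i\|<d_c$, including its own.

**Definition 1.** A *local formulation with $w$ variables* assigns to each agent a constraint that depends only on its view. A pair $(p,z)$ with $p\in\mathcal P$ is *feasible* if all constraints hold, and $p$ is *accepted* if $(p,z)$ is feasible for some $z$. The formulation is *$\chi$-sound* if every accepted $p$ has $\lambda_2(p)\ge\chi$. A *witness* on $\mathcal S\subseteq\mathcal P$ is a map $z^*$ such that $(p,z^*(p))$ is feasible for all $p\in\mathcal S$.

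The constraints may be nonconvex or discontinuous, and may depend on $N$, $W$, and $\chi$. Variables that an agent does not share are free of charge, since they can be quantified inside its constraint. Some regularity of the witness is needed, because otherwise one real number could encode all of $p$.

**Problem 1.** Find the least $w$ for which a $\chi$-sound local formulation has a continuous witness on $\{p:\lambda_2(p)>\chi\}$.

For single integrators, the zero input satisfies the CBF condition for $\lambda_2-\chi$ exactly when $\lambda_2\ge\chi$. Lower bounds for Problem 1 therefore also apply to exact local reformulations of that condition.

Connectedness alone requires only one scalar. Consider the constraints

$$(Lq)_i=1\qquad(i\ne1).\tag{1}$$

The entries of $Lq$ sum to zero over each component, so (1) forces every component to contain agent 1. Conversely, on a connected graph, (1) has a unique solution with $q_1=0$, and this solution is locally Lipschitz in $p$. Giving every agent a copy of $p$ as well solves Problem 1 with at most $3N+1$ variables.

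The next proposition identifies the relevant thresholds.

**Proposition 1.** Every $p\in\mathcal P$ satisfies $\lambda_2(p)\le C(K/N)^2$.

*Proof.* Let $\bar p$ be the centroid. Using the three coordinates as test vectors gives $\lambda_2\sum_i\|p_i-\bar p\|^2\le CN$. A ball of radius $\rho\ge1$ holds at most $C\rho\min\{\rho,W\}$ agents. Take $\rho=cN/K$ with $c$ small. If $\rho\ge1$, at least half of the agents are farther than $\rho$ from $\bar p$, and the claim follows. If $\rho<1$, it follows from the degree bound. ∎

## V. Distributed Formulation

**Theorem 1.** For every $\chi>0$, there is a local formulation with at most $C\min\{W,\chi^{-1/2}\log N\}$ variables that accepts exactly the configurations with $\lambda_2>\chi$. It has a locally Lipschitz witness on this set.

Let $\mathcal S=\{p:\lambda_2(p)>\chi\}$, which we may assume is nonempty, and let $M=L-\chi I$. We first add diagonal terms on one slice of the workspace to make $M$ positive definite, which F1 certifies locally. We then certify the removal of these terms one at a time.

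Write $x_i$ for the first coordinate of $p_i$. Let $h(t)=e^{-1/t}$ for $t>0$ and $h(t)=0$ otherwise.

**Lemma 2.** There are smooth functions $\xi$ and $\beta>0$ on $\mathcal S$ such that $\theta_i=\beta\,h(1-(x_i-\xi)^2)$ satisfies $M+\operatorname{diag}\theta\succ0$.

*Proof.* Call $\xi$ admissible at $p$ if the principal blocks of $M$ on $\{i:x_i\le\xi-1\}$ and $\{i:x_i\ge\xi+1\}$ are positive definite or empty.

Since $\mathbf 1^TM\mathbf 1<0$, there is a least $\xi\in\{x_1,\dots,x_N\}$ for which the block on $\{x_i\le\xi\}$ is not positive definite. The left condition holds for this $\xi$ by minimality. No edge joins $\{x_i\le\xi\}$ to $\{x_i\ge\xi+1\}$. If the right condition failed, $M$ would therefore be nonpositive on a two-dimensional subspace, contradicting $\lambda_2>\chi$. So an admissible value exists.

The admissible values form an interval. A value admissible at $p$ remains admissible near $p$, because the two index sets can only shrink under a small perturbation. A partition of unity now gives a smooth admissible $\xi(p)$.

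The two blocks are not joined by an edge, so $M$ is positive definite on the kernel of $\operatorname{diag}(h(1-(x_i-\xi)^2))$. Hence every sufficiently large $\beta$ works at $p$, and a value that works at $p$ also works nearby. A second partition of unity gives $\beta(p)$. ∎

*Proof of Theorem 1.* The nonzero $\theta_i$ belong to agents in a slice of thickness two. By packing, there are at most $CW$ of them. The underlying unweighted graph has algebraic connectivity at least $\chi/a(d_0)$, so F3 also confines these agents to a set of diameter $C\chi^{-1/2}\log N$. Their number is thus bounded on $\mathcal S$ by an integer $\nu\le C\min\{W,\chi^{-1/2}\log N\}$.

*Variables.* Agent $i$ holds scalars $q_i,y_i,\theta_i$ and three vectors $(v_i^j)_{j\in[N]}$, $(\bar v_i^j)_{j\in[N]}$, $(\zeta_i^j)_{j\in[N]}$, each with at most $\nu$ nonzero entries. Such a vector $\alpha$ is stored as the $2\nu$ moments $\sum_jj^\ell\alpha_j$, $0\le\ell<2\nu$. These determine it, because any set of at most $2\nu$ columns of this Vandermonde matrix is independent. The total is $6\nu+3$ variables.

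*Constraints.* Agent $i$ requires that all moments in its view come from such sparse vectors. It also requires (1) and, for all $j\in[N]$,

$$\theta_i\ge0,\qquad y_i>0,\qquad (My)_i+\theta_iy_i=1,\tag{2}$$

$$(L\bar v^j)_i=0,\qquad v_i^j-\bar v_i^j=(L\zeta^j)_i,\tag{3}$$

$$(Mv^j)_i+2\chi\bar v_i^j+\mathbb I[i\ge j]\,\theta_iv_i^j=\mathbb I[i=j]\,\theta_i,\qquad v_i^i<1.\tag{4}$$

*Soundness.* Suppose all constraints hold. By (1), the graph is connected. Then (3) says that $\bar v^j$ is constant and equal to the mean of $v^j$. Define

$$Q_j=M+\frac{2\chi}{N}J+\sum_{i\ge j}\theta_ie_ie_i^T,\qquad j\in[N+1].$$

The equations in (4) read $Q_jv^j=\theta_je_j$. By (2) and F1, $Q_1\succ0$. If $Q_j\succ0$, then $Q_{j+1}=Q_j-\theta_je_je_j^T$ is positive definite exactly when

$$\theta_je_j^TQ_j^{-1}e_j=v_j^j<1.\tag{5}$$

By induction, $Q_{N+1}\succ0$. Its eigenvalues are $\chi,\lambda_2-\chi,\dots,\lambda_N-\chi$, so $p\in\mathcal S$.

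*Witness.* For $p\in\mathcal S$, take $\theta$ from Lemma 2 and $q$ from (1) with $q_1=0$. Then $Q_j\succeq Q_{N+1}\succ0$ for all $j$. Set

$$y=(M+\operatorname{diag}\theta)^{-1}\mathbf 1,\quad v^j=\theta_jQ_j^{-1}e_j,\quad \bar v^j=\tfrac1NJv^j,\quad \zeta^j=(L+\tfrac1NJ)^{-1}v^j.$$

These satisfy (2)–(4), by F1 and (5). The last three vanish when $\theta_j=0$, which gives the required sparsity. All of them, and hence their moments, are locally Lipschitz in $p$. ∎

## VI. Lower Bounds

### A. Local Formulations

The main result is the following.

**Theorem 2.** There are constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $0<\chi\le c(K/N)^2$, and $0<\epsilon\le c$. Suppose a $\chi$-sound local formulation with $w$ variables has a witness on $\{p:\lambda_2(p)\ge(1+\epsilon)\chi\}$ that is either continuous or $\{0,1\}$-valued. Then

$$w\ge c\min\{K,\epsilon^{-2}\}.$$

Taking $\epsilon$ small and using Theorem 1 answers Problem 1.

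**Corollary 1.** If $K_0\le W\le\sqrt N$ and $0<\chi\le c(W/N)^2$, the answer to Problem 1 is $\Theta(W)$. If $W>\sqrt N\ge K_0$ and $\chi=c/N$, it lies between $c\sqrt N$ and $C\sqrt N\log N$.

The proof uses configurations with $k$ wires crossing a plane and about $k^2$ adjustable links on each side. Let $k$ be the largest power of two with $k\le K/4$, and fix $0<\mu\le2c(K/N)^2$. Put

$$n=N/k,\qquad \delta=\frac{\mu n}{2k},\qquad \eta=\mu n^2+\frac1n.\tag{6}$$

Then $n\ge16k$ and $\eta\le128c+1/K_0$. Thus $\eta$ is as small as needed once $c$ is small and $K_0$ is large. Let $\mathcal Q$ be the set of real symmetric $k\times k$ matrices with zero diagonal and entries in $[-1,1]$.

**Lemma 3.** There are constants $a_0>0$ and $b\in\mathbb N$, and a continuous map $(A,B)\mapsto p(A,B)$ from $\mathcal Q^2$ to $\mathcal P$, with the following properties.

1. The agents are partitioned into $k$ trees, called *wires*, of size $\lfloor n\rfloor$ or $\lceil n\rceil$. Their edge weights are at least $a_0$ and do not depend on $A,B$.
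2. Each wire has one *terminal* in the plane $x=0$. No edge joins an agent with $x<0$ to one with $x>0$.
3. For each $i<j$, wires $i$ and $j$ are joined by a link of weight $\delta(1+A_{ij})$ in $x<0$ and a link of weight $\delta(1+B_{ij})$ in $x>0$. There are no other edges.
4. The matrix $A$ moves only agents that stay in $x<-d_c$, and $B$ moves only agents that stay in $x>d_c$. At most $(2b+1)k$ agents have $|x|\le d_c$.

The map is definable if $a$ is.

Every left half with $\|A\|_{\max}\le1/2$ has a right half that compensates for it exactly.

**Lemma 4.** There is a continuous semialgebraic map $A\mapsto B(A)$ from $\frac12\mathcal Q$ to $\mathcal Q$ such that $\lambda_2(p(A,B(A)))=\mu$.

Exchanging the right halves of two such configurations lowers $\lambda_2$ in at least one of them.

**Lemma 5.** Let $A,A'\in\frac12\mathcal Q$, $D=A-A'$, and $t=\|D\|_{\max}>0$. Suppose $\operatorname{rank}D\le2r$ and $\|D\|_F\ge tk/3$. Then one of $p(A,B(A'))$ and $p(A',B(A))$ satisfies

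$$\lambda_2\le(1-c_1t/\sqrt r)\,\mu,\qquad c_1=1/1300.\tag{7}$$

These lemmas are proved in Appendices A–C.

Let $r\le k/2$ be a power of two. Let $\mathcal C_r=[-\frac12,\frac12]^{(k/2)\times r}$, a cube of dimension $m=kr/2$. For $F\in\mathcal C_r$, let $\tilde F=[F\ \cdots\ F]$ consist of $k/(2r)$ copies of $F$, and define

$$A_F=\begin{bmatrix}0&\tilde F\\ \tilde F^T&0\end{bmatrix},\qquad p_F=p(A_F,B(A_F)).$$

**Proposition 2.** Consider a local formulation with $w\le r/(16(2b+1))$, and suppose $(p_F,z(F))$ is feasible for every $F\in\mathcal C_r$. Assume either that $z$ is continuous on a subcube of side $t$, or that $z$ is $\{0,1\}$-valued and $t=1$. Then some accepted configuration is connected and satisfies (7).

*Proof.* Let $g(F)$ list the variables of the agents with $|x|\le d_c$. It has at most $w(2b+1)k\le m/8$ entries.

We claim that $g(F)=g(F')$ for some $F,F'$ such that $\|F-F'\|_{\max}=t$ and at least $m/4$ entries of $F-F'$ have modulus $t$. In the continuous case, this follows from Lemma 1. In the binary case, Hoeffding's inequality shows that a Hamming ball of radius $m/4$ holds at most a fraction $e^{-m/8}$ of the vertices of $\mathcal C_r$. A greedy choice gives at least $e^{m/8}>2^{m/8}$ vertices at pairwise distance at least $m/4$. Two of them share a value of $g$.

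The matrix $D=A_F-A_{F'}$ has rank at most $2r$, and

$$\|D\|_F^2=\frac kr\|F-F'\|_F^2\ge\frac{t^2k^2}{8}.$$

So Lemma 5 applies. Both exchanged configurations are connected, since all left links have weight at least $\delta/2$. It remains to show that both are accepted.

In $p(A_F,B(A_{F'}))$, give the agents with $x\le0$ their variables from $z(F)$, and the others their variables from $z(F')$. These assignments agree on $|x|\le d_c$. By item 4 of Lemma 3, an agent with $x\le0$ has the same view as in $(p_F,z(F))$. An agent with $x>0$ has the same view as in $(p_{F'},z(F'))$. Hence all constraints hold. The other configuration is symmetric. ∎

*Proof of Theorem 2.* Set $\mu=(1+\epsilon)\chi$, and take $c\le c_1$. Let $r$ be the largest power of two not exceeding $\min\{k/2,\,c_1^2/\epsilon^2\}$. By Lemma 4, the witness is defined at every $p_F$. If $w\le r/(16(2b+1))$, then Proposition 2 with $t=1$ gives an accepted configuration with

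$$\lambda_2\le(1-\epsilon)(1+\epsilon)\chi<\chi.$$

This contradicts soundness. Since $r\ge\frac12\min\{K/16,\,c_1^2/\epsilon^2\}$, the bound follows after decreasing $c$. ∎

### B. Distributed Estimators

An *estimator with $w$ states* is a system $\tau\dot z_i=\Phi_i(p,z)$, $z_i\in\mathbb R^w$, with outputs $\hat\lambda_i(p,z)$. Both $\Phi_i$ and $\hat\lambda_i$ depend only on the view of agent $i$. For fixed $p$, an equilibrium is *exact* if $\hat\lambda_i=\lambda_2(p)$ for all $i$.

**Theorem 3.** There are constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $0<\mu\le c(K/N)^2$, and $w\le cK$. Suppose an estimator with $w$ states has an exact equilibrium at every $p$ with $\lambda_2(p)=\mu$. Assume one of the following:

1. These exact equilibria can be chosen continuously in $p$.
2. The exact equilibrium is unique at each such $p$, and all $\Phi_i,\hat\lambda_i$ are continuous.
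3. The functions $a,\Phi_i,\hat\lambda_i$ are definable.

Then some $p\in\mathcal P$ with $0<\lambda_2(p)<\mu$ has an equilibrium at which every agent outputs $\mu$.

*Proof.* The constraints $\Phi_i=0$ and $\hat\lambda_i=\mu$ form a local formulation. Take $r=k/2$. By Proposition 2, it suffices to choose exact equilibria $z(F)$ at $p_F$ continuously on some subcube.

In case 1, this is assumed. In case 2, the map $z$ has a closed graph, so the sets $\{F:\|z(F)\|\le\ell\}$, $\ell\in\mathbb N$, are closed. They cover $\mathcal C_r$, so by Baire's theorem one of them contains a subcube. There $z$ is bounded with closed graph, and hence continuous. In case 3, the map $F\mapsto p_F$ is definable. A definable selection of exact equilibria therefore exists and is continuous on a subcube. ∎

The singular perturbation analysis in [1] relies on a fast subsystem with a unique equilibrium that is locally Lipschitz in the state. By Theorem 3, an exact estimator of $\lambda_2$ with these properties needs $\Omega(K)$ states per agent, however small $\tau$ is. Likewise, no definable redesign of the estimator in [8] can remove its false equilibria while keeping exactness and a bounded number of states. The theorem does not assert that the false equilibria are stable.

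## VII. Illustrative Example

The exchange in Lemma 5 can be seen in an idealized network in which each wire is contracted to a node. Take four nodes, with nodes $i$ and $j$ joined by two links of weights $1+A_{ij}$ and $1+B_{ij}$. Let $E$ have entries $1/2$ between $\{1,2\}$ and $\{3,4\}$, and zeros elsewhere.

| Left half $A$ | Right half $B$ | Laplacian spectrum |
|---|---|---|
| $E$ | $-E$ | $0,8,8,8$ |
| $-E$ | $E$ | $0,8,8,8$ |
| $E$ | $E$ | $0,10,10,12$ |
| $-E$ | $-E$ | $0,4,6,6$ |

The first two networks have $\lambda_2=8$, but their halves combine into a network with $\lambda_2=4$. For a threshold between these values, the variables on the dividing plane must distinguish the first two networks. With $k$ wires, about $k^2$ parameters must be distinguished by about $k$ agents.

## VIII. Conclusion

In a three-dimensional corridor of width $K_0\le W\le\sqrt N$, and for $0<\chi\le c(W/N)^2$, expressing $\lambda_2>\chi$ locally takes $\Theta(W)$ continuously chosen variables per agent. Connectedness takes one, so the cost comes from using $\lambda_2$ as its measure. The lower bounds extend to any larger workspace, and give $\Omega(\sqrt N)$ in $\mathbb R^3$. They concern constraints and equilibria, and do not exclude small controllers that rely on initialization or past motion.

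Three questions remain open. The first is the planar case: Theorem 1 holds there with the same proof, but our lower bound needs wires that cross without touching. The second is whether $O(\sqrt N)$ variables suffice for all thresholds when $W>\sqrt N$. The third is whether the bound $\epsilon^{-2}$ is attained when $\epsilon$ is much larger than $K^{-1/2}$.

## Appendix

### A. Construction of $p(A,B)$

*Proof of Lemma 3.* Choose $s$ with $\max\{d_0,1/2\}<s<1$, and put $b=\lceil d_c/s\rceil$. For $i,j\in[k]$, place

- row $i$ at the points $(s\ell,\,2si,\,0)$ with integer $|\ell|\le b+2k$;
- columns $(j,-)$ and $(j,+)$ at the points $(\pm s(b+2j),\,s\ell,\,1)$ with $\ell\in[2k+1]$.

Wire $i$ consists of row $i$ and columns $(i,\pm)$. It has $8k+2b+3\le n-1$ agents when $K_0$ is large. Extend the rows to the right so that the wire sizes are $\lfloor n\rfloor$ or $\lceil n\rceil$ and sum to $N$. All points lie in $\mathcal X$, since $2k+1\le W$.

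Consecutive agents of a row or column are at distance $s$. At each crossing, a column agent lies at distance 1 above a row agent. All other distances are at least $s'=\min\{2s,\sqrt{1+s^2}\}>1$. Choose $\rho>0$ with

$$s^2+\rho^2<1,\qquad 1-\rho\ge d_0,\qquad s'-2\rho>1.$$

Displace the upper agent of each crossing by $\rho(\cos\vartheta,0,-\sin\vartheta)$, with a separate angle $\vartheta\in[\arcsin(\rho/2),\pi/2]$ for each crossing. Its distance to its two column neighbors is $\sqrt{s^2+\rho^2}$ for every $\vartheta$. Its distance to the lower agent is $\sqrt{1+\rho^2-2\rho\sin\vartheta}$, which decreases from 1 to $1-\rho$. No other edge appears, and the safe distance is respected.

The crossing weights can therefore be set independently in $[0,a(1-\rho)]$. The positions depend continuously on these weights, and definably if $a$ is definable.

Let $a_0=\min\{a(1-\rho),a(\sqrt{s^2+\rho^2})\}$. Give the crossing of row $i$ and column $(j,-)$ the weight $a_0$ if $i=j$, the weight $\delta(1+A_{ij})$ if $i<j$, and weight zero if $i>j$. This is possible since $2\delta\le\eta\le a_0$. Do the same for the columns $(j,+)$ with $B$. The terminals are the row agents with $\ell=0$. All agents with $|x|\le d_c$ are row agents with $|\ell|\le b$, and items 1–4 follow. ∎

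### B. Proof of Lemma 4

Write $L=L_0+L_1$, where $L_0$ is the Laplacian of the wires and $L_1$ that of the links between wires. Put $M=L-\mu I$ and $Z=L_1-\mu I$. Let $U$ be the $N\times k$ matrix of wire indicators, so that $L_0U=0$. Let $\mathcal I$ be the set of nonterminals, and let $G$ be $((L_0)_{\mathcal{II}})^{-1}$ padded with zeros to size $N\times N$.

For two agents in one wire, the entry of $G$ is the resistance of the common part of their paths to the terminal. The other entries vanish. Hence, for small $\eta$,

$$0\le G\le\frac n{a_0}UU^T,\qquad \mu\|G\|\le\frac{\mu n(n+1)}{a_0}\le\frac14.\tag{8}$$

Since $L_1\succeq0$, it follows that $M_{\mathcal{II}}\succ0$. Let $S=S(A,B)$ be the $k\times k$ Schur complement of this block. The terminals separate the two sides, so $S$ is a function of $A$ plus a function of $B$. Thus

$$S(A,B')+S(A',B)=S(A,B)+S(A',B').\tag{9}$$

Define

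$$T=\frac{S\mathbf 1\mathbf 1^TS}{\mathbf 1^TS\mathbf 1},\qquad R=S-T,$$

so that $R\mathbf 1=0$. Define the symmetric zero-diagonal matrix $\Gamma(A,B)$ by

$$R_{ij}=-\delta(A_{ij}+B_{ij}-\Gamma_{ij})\qquad(i\ne j).\tag{10}$$

**Lemma 6.** Let $\gamma=1/18$. If $\eta$ is small enough, then on $\mathcal Q^2$,

$$\mathbf 1^TS\mathbf 1<0,\qquad \sqrt k\,\|S\mathbf 1\|\le2|\mathbf 1^TS\mathbf 1|,\qquad \|\Gamma\|_{\max}\le\gamma.$$

Moreover, $\Gamma$ and $T/\delta$ are $\gamma$-Lipschitz in $(A,B)$ for the norm $\|\cdot\|_{\max}$.

*Proof.* Allow the independent entries of $A,B$ to be complex, with modulus at most 2. Each link weight then has modulus at most $3\delta$. The off-diagonal entries of $U^T|Z|U$ are at most $6\delta$, and its diagonal entries are at most $6\delta k+\mu(n+1)\le10\delta k$. With $\Pi=kI+J$, we obtain

$$U^T|Z|U\le10\delta\,\Pi,\qquad \Pi^2\le3k\,\Pi.$$

Write a vector as $f=U\alpha+g$, where $g$ vanishes on the terminals. Then

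$$f^TMf=\alpha^TU^TZU\alpha+2g^TZU\alpha+g^T(L_0+Z)g.$$

Eliminating $g$ and expanding the inverse gives

$$S=\sum_{\ell\ge0}(-1)^\ell\,U^TZ(GZ)^\ell U.\tag{11}$$

The expansion is valid because, by (8), the spectral radius of $GZ$ is at most that of $(n/a_0)U^T|Z|U$, which is $O(\eta)$. Also by (8),

$$|U^TZ(GZ)^\ell U|\le(n/a_0)^\ell(10\delta\Pi)^{\ell+1}\le10\delta\,(15\eta/a_0)^\ell\,\Pi.$$

Put $\Lambda(X)=\operatorname{diag}(X\mathbf 1)-X$, and let $n_i$ be the size of wire $i$. Since $\mu n=2\delta k$, the first term of (11) is

$$U^TZU=-2\delta J+\delta\Lambda(A+B)+\mu\operatorname{diag}(n-n_i).$$

The last summand has entries of modulus at most $\mu\le2\eta\delta k$. Therefore

$$|S+2\delta J-\delta\Lambda(A+B)|\le C\eta\delta\,\Pi.$$

Because $\Lambda(X)\mathbf 1=0$, each entry of $S\mathbf 1$ is $-2\delta k(1+O(\eta))$, and $\mathbf 1^TS\mathbf 1=-2\delta k^2(1+O(\eta))$. This proves the first two claims.

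It also shows that the entries of $T/\delta+2J$ and of $\Gamma$ are holomorphic and $O(\eta)$ on the complex polydisc of radius 2. Around a point of $\mathcal Q^2$, this polydisc contains the unit disc in every direction of largest-entry norm one. By Cauchy's estimate, all such directional derivatives are $O(\eta)$. Since $\mathcal Q^2$ is convex, the remaining claims follow. ∎

*Proof of Lemma 4.* For $A\in\frac12\mathcal Q$, the map $B\mapsto-A+\Gamma(A,B)$ sends $\mathcal Q$ into itself and is a contraction, uniformly in $A$. Its unique fixed point $B(A)$ is continuous in $A$. It is semialgebraic because $\Gamma$ is rational.

At this point the off-diagonal entries of $R$ vanish by (10). Since $R\mathbf 1=0$, we get

$$R(A,B(A))=0.\tag{12}$$

Thus $S=T$ is negative semidefinite of rank one. By F2, $L-\mu I$ has one negative eigenvalue and $k-1$ zero eigenvalues. Hence $\lambda_2=\mu$. ∎

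### C. Proof of Lemma 5

Put $B=B(A)$, $B'=B(A')$, $R_1=R(A,B')$, and $R_2=R(A',B)$. Let $\kappa\ge0$ be the least number such that both exchanged configurations have $\lambda_2\ge(1-\kappa)\mu$. We show that $\kappa\ge c_1t/\sqrt r$.

*Step 1: $R_1$ and $R_2$ are nearly positive semidefinite.* Consider either configuration. Given $\alpha\in\mathbb R^k$, put

$$\alpha'=\alpha-\frac{\mathbf 1^TS\alpha}{\mathbf 1^TS\mathbf 1}\mathbf 1.$$

Then $\mathbf 1^TS\alpha'=0$ and $\alpha'^TS\alpha'=\alpha^TR\alpha$. Lemma 6 gives $\|\alpha'\|\le3\|\alpha\|$.

Let $f$ equal $\alpha'$ on the terminals and satisfy $(Mf)_{\mathcal I}=0$. Then $Mf$ equals $S\alpha'$ on the terminals, so $-\mu\mathbf 1^Tf=\mathbf 1^TMf=0$. Consequently,

$$\alpha^TR\alpha=f^TMf\ge-\kappa\mu\|f\|^2.$$

Suppose the left side is negative. Then $f^TL_0f\le f^TLf\le\mu\|f\|^2$. The vector $f-U\alpha'$ vanishes on the terminals, so (8) gives

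$$\|f-U\alpha'\|^2\le\|G\|\,f^TL_0f\le\tfrac14\|f\|^2.$$

Hence $\|f\|^2\le4\|U\alpha'\|^2\le72n\|\alpha\|^2$. Since $\mu n=2\delta k$, we conclude that

$$R_1,R_2\succeq-\sigma I,\qquad \sigma=144\,\kappa\delta k.\tag{13}$$

*Step 2: their sum is small.* By (9) and (12),

$$R_1+R_2=[T(A,B)-T(A',B)]+[T(A',B')-T(A,B')].$$

By Lemma 6, every entry has modulus at most $2\gamma\delta t$. Thus

$$\|R_1+R_2\|_F\le2\gamma\delta tk.\tag{14}$$

*Step 3: pairing with $D$.* Since $R(A',B')=0$, equation (10) and Lemma 6 give $|(R_1)_{ij}+\delta D_{ij}|\le\gamma\delta t$ for $i\ne j$. The diagonal of $D$ is zero, so

$$\langle R_1,D\rangle\le-\delta\|D\|_F^2+\gamma\delta tk\|D\|_F.$$

Split $D=D_+-D_-$ into its positive and negative spectral parts. The rank bound gives $\operatorname{tr}D_++\operatorname{tr}D_-\le\sqrt{2r}\,\|D\|_F$. By (13) and (14),

$$\begin{aligned}\langle R_1,D\rangle&=\langle R_1,D_+\rangle+\langle R_2,D_-\rangle-\langle R_1+R_2,D_-\rangle\\&\ge-(\sigma\sqrt{2r}+2\gamma\delta tk)\,\|D\|_F.\end{aligned}$$

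Together these give $\delta\|D\|_F\le3\gamma\delta tk+\sigma\sqrt{2r}$. Since $\|D\|_F\ge tk/3$ and $3\gamma=1/6$, we obtain

$$\kappa\ge\frac{t}{864\sqrt{2r}}\ge\frac{c_1t}{\sqrt r}.\qquad∎$$
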